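# The finite-sample null tail of a global test for multivariate functional data: a phase transition at Brownian roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global tests of linear hypotheses for multivariate functional data integrate a pointwise studentized statistic over time, and are calibrated by matching cumulants of a large-sample limit. We ask how many cumulants the statistic itself has when the sample sizes are fixed. We consider $k$ heteroscedastic Gaussian samples of $p$-variate curves, of total size $n$, with $m=n-k-p+1\ge 3$. The curves have roughness index $\gamma\in(0,1]$ and satisfy nondegeneracy and local regularity conditions. The pointwise statistic has tail index $m/2$ for every $\gamma$, but its integral undergoes a phase transition at $\gamma=1/2$. For $\gamma>1/2$, the null tail is asymptotic to $C_*x^{-(m\gamma-1)/(2\gamma-1)}$, and we identify $C_*$. For $\gamma\le 1/2$, all cumulants exist and the logarithm of the tail is of order $-x^{1/(1+2\gamma)}$. We also determine how the actual size of the three-cumulant matched test decays as the nominal level tends to zero and, for $\gamma>1/2$, the grid resolution needed to reproduce the tail.

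## 1 Introduction

Multivariate functional data (MFD) often consist of few curves, each recorded at many time points. For example, Zhu (2023) compares default-probability curves with four components in groups of sizes 7, 10, 11 and 14. With so few curves, the sample covariance matrix may come close to singularity somewhere in the time interval. This paper studies the effect of such episodes on a statistic that inverts the matrix at every time point.

Let $\mathrm{GP}_p(\eta,\Gamma)$ denote a $p$-dimensional Gaussian process on $[0,1]$ with mean function $\eta(t)$ and matrix of covariance functions $\Gamma(s,t)$. Consider $k$ independent samples
$$y_{i1},\dots,y_{in_i}\overset{\text{i.i.d.}}{\sim}\mathrm{GP}_p(\eta_i,\Gamma_i),\qquad n_i\ge2,\quad i=1,\dots,k.$$
Given a $q\times k$ matrix $G$ of full row rank, the general linear hypothesis testing (GLHT) problem is to test
$$H_0:\ G\,[\eta_1(t),\dots,\eta_k(t)]^\top=0\quad\text{for all }t\in[0,1].$$

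Integrating a pointwise statistic is a standard approach. For $p=1$, Zhang and Liang (2014) and Smaga and Zhang (2019) integrated the pointwise $F$-statistic. Qiu et al. (2021) integrated Hotelling's statistic for two samples of MFD. Zhu (2023) proposed a statistic $T_n$ for the heteroscedastic GLHT problem, and calibrated it by the three-cumulant (3-c) matched $\chi^2$-approximation of Zhang (2005) together with a small-sample adjustment coefficient. The null theory of these integrated statistics lets the sample sizes tend to infinity.

For fixed sample sizes, Zholud (2014) obtained tail approximations for single $t$-, $F$- and Welch statistics. Cao and Worsley (1999) and Taylor and Worsley (2008) treated maxima of smooth fields of test statistics. For integrals, the closest results are probabilistic. Song (2018) obtained large deviations for $\int\|\xi(t)\|^{-\beta}dt$ for certain self-similar Gaussian processes $\xi$ of index $\gamma$, in the range $\beta\gamma<1$. Studentization corresponds to $\beta=2$, so this range is $\gamma<1/2$. For Brownian motion, the inverse-square integral and its matrix analogue can be handled by stochastic calculus (Yor 1980; Donati-Martin et al. 2004). We know of no result on the fixed-sample tail of $T_n$, even for $p=1$, beyond the bounds that Jensen's inequality inherits from the pointwise statistic.

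Our contributions, under Conditions C1–C4 below, are as follows. Firstly, for curves smoother than Brownian motion, we find the exact power-law asymptotics of the null tail of $T_n$. Secondly, for curves at least as rough as Brownian motion, we show that all moments exist and find the order of the logarithm of the tail. This includes the critical case $\gamma=1/2$, without any Markov or self-similarity assumption. Thirdly, we deduce a necessary and sufficient sample size for each cumulant to exist, and the behavior of the actual size of Zhu's test at small nominal levels. Finally, in the power-law case, we determine when the discretized statistic has the same tail as $T_n$.

Section 2 states the main results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Results

Throughout, $H_0$ holds and the sample sizes are fixed. Positive constants $c$ and $C$ may depend on the model and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

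### 2.1 Test Statistic

Let $\bar y_i(t)$ and $\widehat\Gamma_i(s,t)$ be the sample mean and unbiased sample covariance functions of group $i$. Put
$$D=\operatorname{diag}(1/n_1,\dots,1/n_k),\qquad \widetilde G=(GDG^\top)^{-1/2}G,\qquad (h_{ij})=\widetilde G^\top\widetilde G,$$
$$Z(t)=[\bar y_1(t),\dots,\bar y_k(t)]\,\widetilde G^\top,\qquad \widehat\Omega_n(t,t)=\sum_{i=1}^k h_{ii}\widehat\Gamma_i(t,t)/n_i .$$
The statistic of Zhu (2023) is
$$T_n=\int_0^1T_n(t)\,dt,\qquad T_n(t)=\operatorname{tr}\big[Z(t)^\top\widehat\Omega_n^{-1}(t,t)Z(t)\big].$$
A group whose column in $G$ is zero does not enter $T_n$. We discard such groups, so that every $h_{ii}>0$, and set
$$n=n_1+\dots+n_k,\qquad \nu=n-k,\qquad m=\nu-p+1 .$$

Let $\xi_i=y_{i1}-\eta_i$ and $w_i=h_{ii}/[n_i(n_i-1)]$. Applying Helmert's orthogonal transformation within each sample gives
$$\widehat\Omega_n(t,t)=X(t)X(t)^\top .$$
Here $X$ is a $p\times\nu$ matrix process with independent columns, of which $n_i-1$ are distributed as $w_i^{1/2}\xi_i$. The process $Z$ is centered Gaussian and independent of $X$.

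### 2.2 Tail of the Null Distribution

We use the following conditions, in which $\gamma\in(0,1]$ is fixed and $\succeq$ is the positive semidefinite order.

**C1.** Each $\xi_i$ has continuous paths, and $\Gamma_i(t,t)$ is positive definite for all $t\in[0,1]$.

**C2.** For all $i,s,t$, we have $\mathrm E\|\xi_i(t)-\xi_i(s)\|^2\le C|t-s|^{2\gamma}$.

**C3.** If $\gamma<1$, there is a set $\mathcal I$ of groups with $m_0=\sum_{i\in\mathcal I}(n_i-1)-p+1\ge3$ such that
$$\operatorname{Cov}[\xi_i(t)\mid \xi_i(\tau),\,\tau\le s]\succeq c(t-s)^{2\gamma}I_p,\qquad i\in\mathcal I,\ s<t.$$
If $\gamma=1$, then $m\ge3$ and $\operatorname{Cov}[\xi_i(t)\mid\xi_i(s)]\succeq c(t-s)^2I_p$ for all $i$ and $s<t$. In this case we put $\mathcal I=\{1,\dots,k\}$ and $m_0=m$.

**C4.** For each $i$ and almost every $t$, all joint covariances of $\xi_i(t)$ and $\delta^{-\gamma}[\xi_i(t+\delta s)-\xi_i(t)]$, $s\in\mathbb R$, converge as $\delta\downarrow0$.

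Conditions C2 and C3 say that $\gamma$ is the index of the roughest groups. Brownian-type curves have $\gamma=1/2$, and differentiable curves have $\gamma=1$. For $\gamma<1$, Condition C3 is one-sided local nondeterminism. One group of $p+3$ curves with this property suffices, and the other groups may be smoother. Condition C4 is needed only for $\gamma>1/2$. For $\gamma=1$ it follows from C2, since a Lipschitz map into a Hilbert space is differentiable almost everywhere.

As a benchmark, under C1 and for $m\ge1$, Lemma A.1 gives
$$\Pr\{T_n(t)>x\}\asymp x^{-m/2},\qquad x\ge1,\ \text{uniformly in }t. \tag{1}$$

To describe the tail constant of $T_n$, we need some notation. Let $Y=\sum_{j=1}^p\sigma_ju_jv_j^\top$, with $\sigma_1>\dots>\sigma_p>0$, be the singular value decomposition of a $p\times\nu$ matrix. In these coordinates, Lebesgue measure is
$$c_{p,\nu}\prod_j\sigma_j^{\nu-p}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\,d\sigma\,dU\,dV,$$
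where $dU$ and $dV$ are the invariant probability measures on the two orthonormal frames (see Edelman and Rao 2005). Write $A=\sum_{j<p}\sigma_ju_jv_j^\top$ and $(\rho,u,v)=(\sigma_p,u_p,v_p)$. Then
$$Y=A+\rho uv^\top,\qquad dY=\rho^{m-1}\psi(A,\rho)\,d\rho\,d\mu(A,u,v), \tag{2}$$
where $\psi(A,\rho)=\prod_{j<p}(1-\rho^2/\sigma_j^2)_+$ and
$$d\mu=c_{p,\nu}\prod_{j<p}\sigma_j^{m+1}\prod_{i<j<p}(\sigma_i^2-\sigma_j^2)\,d\sigma_1\cdots d\sigma_{p-1}\,dU\,dV.$$
For $p=1$ we have $A=0$, and (2) is the usual polar decomposition.

Let $P_A$ be the orthogonal projection onto $\ker A$, which has dimension $m$, and let $f_t$ be the density of $X(t)$. Under C2 and C4, the pair formed by $X(t)$ and $\delta^{-\gamma}[X(t+\delta\,\cdot)-X(t)]$ has a Gaussian limit in law $(X(t),W_t)$, with $W_t$ continuous. Define
$$J=J(t,A,u,v)=\int_{-\infty}^{\infty}\big\|v+P_AW_t(s)^\top u\big\|^{-2}ds .$$

**Theorem 1.** *Assume C1–C4 with $1/2<\gamma\le1$. Then, as $x\to\infty$,*
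$$\Pr(T_n>x)\sim C_*x^{-\kappa},\qquad \kappa=\frac{m\gamma-1}{2\gamma-1},$$
*where*
$$C_*=\frac1{m-1/\gamma}\int_0^1\!\!\int f_t(A)\;\mathrm E\|Z(t)^\top u\|^{2\kappa}\;\mathrm E\big[J^{\kappa-1}\mid X(t)=A\big]\,d\mu\,dt\ \in(0,\infty). \tag{3}$$

For differentiable curves the tail index is thus $m-1$, almost twice the pointwise index when $m$ is large. It tends to infinity as $\gamma\downarrow1/2$. The next theorem covers the remaining range.

**Theorem 2.** *Assume C1–C3 with $0<\gamma\le1/2$. Then $(\mathrm ET_n^r)^{1/r}\le Cr^{1+2\gamma}$ for all $r\ge1$ and, as $x\to\infty$,*
$$-\log\Pr(T_n>x)\asymp x^{1/(1+2\gamma)} .$$

**Remark 1.** Informally, a passage of $X(t)$ within distance $\varepsilon$ of the rank-deficient matrices lasts for a time of order $\varepsilon^{1/\gamma}$. It therefore adds about $\varepsilon^{1/\gamma-2}$ to $T_n$. A single close passage makes $T_n$ large only if $\gamma>1/2$, since rougher curves leave too quickly.

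### 2.3 Existence of the Cumulants

By (1) and Fubini's theorem, $\mathrm ET_n=\infty$ when $m=1$ or $2$. For $m\ge3$, Jensen's inequality gives the moments of order less than $m/2$. Theorems 1 and 2 give the exact range.

**Corollary 1.** *Assume C1–C4 and let $r\ge1$. Then $\mathrm ET_n^r<\infty$ if and only if*
$$m>2+(r-1)(2-1/\gamma)_+ .$$

Table 1 records the result for the first three cumulants.

*Table 1. Smallest value of $n-k$ for which each cumulant is finite.*

| Statistic | Mean | Variance | Third cumulant |
|---|---|---|---|
| $T_n$, $\gamma<2/3$ | $p+2$ | $p+2$ | $p+2$ |
| $T_n$, $2/3\le\gamma<1$ | $p+2$ | $p+2$ | $p+3$ |
| $T_n$, $\gamma=1$ | $p+2$ | $p+3$ | $p+4$ |
| $T_n(t)$, any $\gamma$ | $p+2$ | $p+4$ | $p+6$ |

### 2.4 Size of the 3-c Matched Test

Let $\tilde g_i$ be the $i$-th column of $\widetilde G$, and put
$$\widehat\Gamma_i^*(s,t)=\widehat\Omega_n^{-1/2}(s,s)\,\widehat\Gamma_i(s,t)\,\widehat\Omega_n^{-1/2}(t,t)/n_i,\qquad \widehat\Sigma=\sum_{i=1}^k\tilde g_i\tilde g_i^\top\otimes\widehat\Gamma_i^*.$$
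Regard these kernels as integral operators and let $a_j=\operatorname{tr}(\widehat\Sigma^j)$. The test of Zhu (2023) rejects $H_0$ at nominal level $\alpha$ when
$$T_n>c_n\big[\hat\beta_0+\hat\beta_1\chi^2_{\hat d}(\alpha)\big], \tag{4}$$
where $\chi_d^2(\alpha)$ is the upper $\alpha$-quantile of $\chi_d^2$ and
$$\hat\beta_0=p-\frac{a_2^2}{a_3},\qquad \hat\beta_1=\frac{a_3}{a_2},\qquad \hat d=\frac{a_2^3}{a_3^2},\qquad c_n=1+\sum_{i=1}^k\frac{h_{ii}^2(n_i+1)}{n_i(n_i-3)}\operatorname{tr}(\widehat\Gamma_i^{*2}).$$

**Theorem 3.** *Assume C1–C4 and $\min_i n_i\ge4$. Let $\alpha^*$ be the null probability of (4). Then, as $\alpha\downarrow0$,*
$$\alpha^*\asymp[\log(1/\alpha)]^{-\kappa}\quad\text{if }\gamma>\tfrac12,\qquad\quad \log(1/\alpha^*)\asymp[\log(1/\alpha)]^{1/(1+2\gamma)}\quad\text{if }\gamma\le\tfrac12 .$$

**Remark 2.** In both cases $\alpha^*/\alpha\to\infty$, despite the adjustment $c_n$. This concerns very small levels, such as those produced by a Bonferroni correction over many tests. It does not conflict with the good size control at the 5% level reported by Zhu (2023).

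### 2.5 Numerical Implementation

In practice, $T_n$ is replaced by $T_{n,M}=M^{-1}\sum_{j=1}^MT_n(j/M)$. For fixed $M$, (1) shows that $T_{n,M}$ has tail index $m/2$. The following theorem locates the range of $x$ in which the tail of $T_n$ applies instead.

**Theorem 4.** *Assume C1–C4 with $1/2<\gamma\le1$, and let $x\to\infty$ with $M=M(x)$.*

*(a) If $x/M^{2\gamma-1}\to0$, then $x^\kappa\Pr(T_{n,M}>x)\to C_*$.*

*(b) If $x/M^{2\gamma-1}\to\infty$, then $x^\kappa\Pr(T_{n,M}>x)\to\infty$.*

## 3 Examples

We assume $m\ge3$ throughout this section.

### 3.1 Covariance Models

Let each $\xi_i$ be an invertible matrix, depending on $i$, times a vector of independent copies of a scalar Gaussian process. Conditions C1–C4 hold in the following cases.

- The scalar process is fractional Brownian motion of index $\gamma$ observed on $[1,2]$, or a Matérn process of smoothness $\gamma<1$. Here C3 follows from the causal moving-average representation, whose kernel behaves like $\tau^{\gamma-1/2}$ at small lags $\tau$.
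- The scalar process is stationary and mean-square differentiable, and its correlation function satisfies $|\varphi(\tau)|<1$ for $0<\tau\le1$. Here $\gamma=1$, and C3 holds because $1-\varphi(\tau)^2\ge c\tau^2$.

The model underlying Simulation 2 of Zhu (2023) uses Brownian motions started at zero, so C1 fails at $t=0$. The conclusion of Theorem 2 still holds. Indeed, Brownian scaling gives $T_n=\sum_{j\ge0}2^{-j}T^{(j)}$, where each $T^{(j)}$ is distributed as $\int_{1/2}^1T_n(t)\,dt$. Theorem 2 applies to this integral. Minkowski's inequality transfers its moment bound to $T_n$, and $T_n\ge T^{(0)}$ transfers its lower tail bound. Hence $-\log\Pr(T_n>x)\asymp\sqrt x$.

### 3.2 The Tail Constant in a Balanced Design

The constant (3) simplifies when the groups share a stationary covariance and the weights $w_i$ are equal, as in balanced one-way analysis of variance. Below, $\Gamma(\cdot)$ with a single argument is the gamma function.

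**Corollary 2.** *In Theorem 1, suppose that $w_1=\dots=w_k$ and $\Gamma_i(s,t)=\varphi(s-t)\Sigma_0$ for all $i$, where $1-\varphi(\tau)\sim\frac12|\lambda\tau|^{2\gamma}$ as $\tau\to0$ and $\lambda>0$. Then*
$$C_*=\Big(\frac\nu q\Big)^{\kappa}\lambda^{1-\kappa}\,\frac{2^{\kappa+m/2}\,\Gamma(\frac{\nu+1}2)\,\Gamma(\frac q2+\kappa)}{(m-1/\gamma)\,\Gamma(m)\,\Gamma(\frac p2)\,\Gamma(\frac q2)}\;\mathrm E\Big[\Big(\int_{-\infty}^\infty\frac{ds}{\|e_1+B_\gamma(s)\|^2}\Big)^{\kappa-1}\Big],$$
*where $B_\gamma$ is a standard two-sided fractional Brownian motion in $\mathbb R^m$ and $e_1=(1,0,\dots,0)^\top$. For $\gamma=1$, the last expectation equals $2^{1-m/2}\pi^{m-3/2}/\Gamma(\frac{m-1}2)$.*

## 4 Concluding Remarks

The large-sample limit of $T_n$ is a $\chi^2$-type mixture, which has an exponential tail. Under our conditions the fixed-sample tail is always heavier, and its form depends on the roughness of the curves. It is a power law for $\gamma>1/2$ and of Weibull type for $\gamma\le1/2$. Smoother curves therefore require more observations for the higher cumulants to exist.

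The results are restricted to Gaussian data. Condition C3 also excludes periodic curves with $\xi_i(0)=\xi_i(1)$. Theorem 2 gives the order of the logarithm of the tail, but not its constant. Finding that constant, and building a calibration that joins the 3-c approximation to the tails found here, are left for future work.

## Appendix: Technical Proofs

Let $R(t)$ be the smallest singular value of $X(t)$, and let $u(t)$ be a corresponding unit left singular vector. Put $Z_*=\sup_t\|Z(t)\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Then
$$\frac{\|Z(t)^\top u(t)\|^2}{R(t)^2}\le T_n(t)\le\frac{Z_*^2}{R(t)^2}. \tag{A.1}$$
We write $\|\cdot\|_r$ for the $L^r$-norm of a random variable. By Fernique's theorem, $\|Z_*^2\|_r\le Cr$ for $r\ge1$. Let $\mathcal F_s$ be generated by $X(\tau)$, $\tau\le s$. Conditional laws given $X(s)$ are defined for every value of $X(s)$ by Gaussian regression.

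**Lemma A.1.** *(a) Assume C1 and $m\ge1$. Uniformly in $t$, we have $\Pr\{R(t)\le\ell\}\le C\ell^m$ for $\ell>0$, and*
$$\Pr\{R(t)\le\ell,\ \|Z(t)^\top u(t)\|>1\}\ge c\ell^m,\qquad 0<\ell\le1 .$$
*Consequently, (1) holds.*

*(b) Assume C1–C3. For $s\ne t$ and $a\in\{2,8/3\}$,*
$$\Pr\{R(t)\le\ell\mid X(s)\}\le C\Big(\frac{\ell}{|t-s|^{\gamma}}\Big)^{m_0},\qquad \mathrm E[R(t)^{-a}\mid X(s)]\le C|t-s|^{-a\gamma}.$$
*If $\gamma<1$ and $s<t$, both bounds also hold given $\mathcal F_s$.*

*Proof.* Let $Y$ be a Gaussian $p\times\nu'$ matrix, $\nu'\ge p$, with arbitrary mean and with $\operatorname{Cov}(\operatorname{vec}Y)\succeq\tau^2I$. Let $d_j$ be the distance from its $j$-th row to the span of the other rows. The negative second moment identity (see Tao and Vu 2010) states that $\operatorname{tr}[(YY^\top)^{-1}]=\sum_jd_j^{-2}$. Thus $\sigma_{\min}(Y)\le\ell$ forces $d_j\le\sqrt p\,\ell$ for some $j$. Given the other rows, $d_j$ is the norm of a Gaussian vector of dimension $\nu'-p+1$ with covariance $\succeq\tau^2I$. Bounding the density of this vector gives
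$$\Pr\{\sigma_{\min}(Y)\le\ell\}\le C(\ell/\tau)^{\nu'-p+1}. \tag{A.2}$$

(a) The upper bound is (A.2) for $Y=X(t)$. Restricting (2) to $2\le\sigma_j\le3$ for $j<p$ gives $\Pr\{R(t)\le\ell\}\ge c\ell^m$ for $\ell\le1$. For every fixed unit vector $u$, the centered Gaussian vector $Z(t)^\top u$ satisfies
$$\mathrm E\|Z(t)^\top u\|^2=\sum_ih_{ii}\,u^\top\Gamma_i(t,t)u/n_i\ge c,$$
so $\Pr\{\|Z(t)^\top u\|>1\}\ge c$. The independence of $X$ and $Z$ gives the lower bound. Together with (A.1) and $\mathrm EZ_*^m<\infty$, it also gives (1).

(b) Let $i\in\mathcal I$, $s<t$ and $b_1,b_2\in\mathbb R^p$. By C3,
$$\operatorname{Var}[b_1^\top\xi_i(s)+b_2^\top\xi_i(t)]\ge c(t-s)^{2\gamma}\|b_2\|^2.$$
By C1, this variance is at least $c\|b_1\|^2$ when $\|b_2\|\le c_0\|b_1\|$ and $c_0$ is small. In all cases it is therefore at least $c(t-s)^{2\gamma}\|b_1\|^2$. Minimizing over $b_2$ gives $\operatorname{Cov}[\xi_i(s)\mid\xi_i(t)]\succeq c(t-s)^{2\gamma}I_p$. So the two-point bound holds in both time directions.

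Let $X_{\mathcal I}$ consist of the columns of $X$ from the groups in $\mathcal I$. Then $R(t)\ge\sigma_{\min}(X_{\mathcal I}(t))$, and the probability bounds follow from (A.2) applied conditionally to $X_{\mathcal I}(t)$. The moment bounds follow by integration, since $a<3\le m_0$. ∎

We treat $T_n$ and $T_{n,M}$ together. Put $\bar t=\lceil Mt\rceil/M$, and $\bar t=t$ when $M=\infty$. Then $T_{n,M}=\int_0^1T_n(\bar t)\,dt$ and $T_{n,\infty}=T_n$. For $\gamma>1/2$, put $\theta=2-1/\gamma>0$, so that $\theta\kappa=m-1/\gamma$.

The case $\gamma<1$ of the next lemma uses the standard moment method for sojourn times; see, for example, Hakiki et al. (2026).

**Lemma A.2.** *Assume C1–C3 with $\gamma>1/2$. There is an integer $r>\kappa$ such that, whenever $M\varepsilon^{1/\gamma}\ge2$,*
$$\mathrm E\Big[\Big(\int_0^1R(\bar t)^{-2}\,1\{R(\bar t)>\varepsilon\}\,dt\Big)^r\Big]\le C\varepsilon^{-\theta(r-\kappa)}.$$

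*Proof.* For $\ell\ge\varepsilon$, let $\mathcal E=\{t\in[0,1]:R(\bar t)\le\ell\}$ and let $L_\ell$ be its Lebesgue measure. Put $b_\ell(\tau)=\min(1,\ell/\tau^\gamma)^{m_0}$. For $s<t$, Lemma A.1(b) gives
$$\Pr\{R(\bar t)\le\ell\mid X(\bar s)\}\le Cb_\ell(t-s),$$
and the same bound given $\mathcal F_{\bar s}$ if $\gamma<1$. Indeed, the bound is trivial for $t-s\le\ell^{1/\gamma}$, and otherwise $\bar t-\bar s\ge(t-s)/2$. We claim that, for some integer $r>\kappa$,
$$\mathrm EL_\ell^r\le C\ell^{\,m+(r-1)/\gamma}. \tag{A.3}$$

If $\gamma<1$, take any integer $r>\kappa$. Ordering the time points and conditioning successively gives
$$\mathrm EL_\ell^r\le C\ell^m\Big(\int_0^\infty b_\ell(\tau)\,d\tau\Big)^{r-1}.$$
The integral equals $C\ell^{1/\gamma}$ because $m_0\gamma>1$.

If $\gamma=1$, take $r=m=\kappa+1$. For each $s$, the set $\{t\in\mathcal E:|t-s|\ge L_\ell/4\}$ has measure at least $L_\ell/2$. Hence $L_\ell^m\le C\iint_{\mathcal E\times\mathcal E}|t-s|^{m-2}\,ds\,dt$, and
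$$\mathrm EL_\ell^m\le C\ell^m\int_0^\infty\tau^{m-2}\min(1,\ell/\tau)^m\,d\tau=C\ell^{2m-1}.$$
This proves (A.3).

Finally, $R^{-2}1\{R>\varepsilon\}\le\int_\varepsilon^\infty2\ell^{-3}1\{R\le\ell\}\,d\ell$. By Minkowski's inequality and (A.3), the $L^r$-norm of the integral in the lemma is at most
$$C\int_\varepsilon^\infty\ell^{-1-\theta+\theta\kappa/r}\,d\ell=C\varepsilon^{-\theta(1-\kappa/r)}.\qquad∎$$

**Lemma A.3.** *Let $A$ have rank $p-1$, and let $u$ be a unit vector with $A^\top u=0$. Suppose that $Y_\varepsilon=A+\varepsilon F_\varepsilon$, where $F_\varepsilon\to F$ as $\varepsilon\downarrow0$ and $P_AF^\top u\ne0$. Then*
$$\varepsilon^2(Y_\varepsilon Y_\varepsilon^\top)^{-1}\to uu^\top/\|P_AF^\top u\|^2 .$$

*Proof.* After a rotation, $u$ is the last coordinate vector and the last row of $A$ is zero. Let $\widetilde Y_\varepsilon$ be $Y_\varepsilon$ with its last row divided by $\varepsilon$. It converges to the full-rank matrix $\widetilde Y$ formed by the first $p-1$ rows of $A$ and the row $u^\top F$. With $Q_\varepsilon=\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)$,
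$$\varepsilon^2(Y_\varepsilon Y_\varepsilon^\top)^{-1}=Q_\varepsilon(\widetilde Y_\varepsilon\widetilde Y_\varepsilon^\top)^{-1}Q_\varepsilon\to[(\widetilde Y\widetilde Y^\top)^{-1}]_{pp}\,uu^\top .$$
The scalar factor is the inverse squared distance from $u^\top F$ to the row space of $A$. ∎

### Proof of Theorems 1 and 4

Let $x\to\infty$ along any sequence, and put $\varepsilon=x^{-1/\theta}$ and $\delta=\varepsilon^{1/\gamma}$. Then
$$x=\delta\varepsilon^{-2},\qquad x^{\kappa}=\delta\varepsilon^{-m},\qquad \delta=x^{-1/(2\gamma-1)}. \tag{A.4}$$
In Steps 1–4 we assume $M\delta\to\infty$, allowing $M=\infty$. This covers Theorem 1 and Theorem 4(a). Write $T=T_{n,M}$, which has finite mean by (1).

*Step 1: localization.* As in the methods of Berman (1992) and Siegmund and Yakir (2000), we weight each time point by its share of $T$:
$$\Pi:=x^\kappa\Pr(T>x)=x^\kappa\int_0^1\mathrm E\Big[\frac{T_n(\bar t)}{T}\,1\{T>x\}\Big]dt .$$
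Fix $K>1$. Split $\Pi=\Pi_1+\Pi_2+\Pi_3$ according to whether $R(\bar t)$ lies below, in, or above $[\varepsilon/K,K\varepsilon]$. By (A.1), Lemma A.1(a) and (A.4),
$$\Pi_1\le Cx^{\kappa-1}(\varepsilon/K)^{m-2}=CK^{2-m}. \tag{A.5}$$
Let $U=\int_0^1T_n(\bar t)1\{R(\bar t)>K\varepsilon\}\,dt\le T$ and $\omega\in(0,1)$. Then
$$(U/T)\,1\{T>x\}\le\omega1\{T>x\}+1\{U>\omega x\}.$$
For large $x$, Markov's inequality, (A.1) and Lemma A.2 give
$$\Pi_3\le\omega\Pi+Cx^\kappa(\omega x)^{-r}(K\varepsilon)^{-\theta(r-\kappa)}=\omega\Pi+C\omega^{-r}K^{-\theta(r-\kappa)}. \tag{A.6}$$

For given $t$, define $g_x(s)=\varepsilon^2T_n(\overline{t+\delta s})$ if $t+\delta s\in[0,1]$, and $g_x(s)=0$ otherwise. Then $S_x:=\int_{\mathbb R}g_x(s)\,ds=T/x$. Put $\Phi(y)=y^{-1}1\{y>1\}$. By (2) and (A.4),
$$\Pi_2=\int_0^1\!\!\int\!\!\int_{1/K}^K\rho^{m-1}\psi(A,\varepsilon\rho)\,f_{\bar t}(A+\varepsilon\rho uv^\top)\;\mathrm E^\circ[g_x(0)\Phi(S_x)]\,d\rho\,d\mu\,dt, \tag{A.7}$$
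where $\mathrm E^\circ$ denotes expectation given $X(\bar t)=A+\varepsilon\rho uv^\top$. Where $\psi>0$, we have $R(\bar t)=\varepsilon\rho$ and hence $g_x(0)\le K^2Z_*^2$. The integrand is therefore at most $C_K\exp(-c\|A\|_F^2)$, which is integrable.

*Step 2: the local limit.* Fix $t\in(0,1)$ at which C4 holds, and fix $(A,u,v,\rho)$. Extend $X$ by constants outside $[0,1]$, and let
$$W^x(s)=\varepsilon^{-1}[X(\bar t+\delta s)-X(\bar t)].$$
By C2, replacing $\bar t$ by $t$ changes $W^x(s)$ by $O((M\delta)^{-\gamma})$ in $L^2$. So the covariances of $(X(\bar t),W^x)$ converge to those of $(X(t),W_t)$. Also, $\mathrm E\|W^x(s_1)-W^x(s_2)\|_F^2\le C|s_1-s_2|^{2\gamma}$.

Regress $W^x$ on $X(\bar t)$. By C1 and the last bound, the regression coefficients converge pointwise and are equicontinuous in $s$. The Gaussian residual processes are tight by Kolmogorov's criterion. Hence the law of $W^x$ under $\mathrm E^\circ$ converges weakly, for locally uniform convergence, to the law of $W_t$ given $X(t)=A$. By Skorokhod's representation, we may assume that $W^x\to W$ locally uniformly almost surely, where $W$ has the latter law and $Z$ is independent of all these processes.

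We have $\overline{t+\delta s}=\bar t+\delta s'$ with $|s'-s|\le1/(M\delta)$, and so
$$X(\overline{t+\delta s})=A+\varepsilon[\rho uv^\top+W^x(s')].$$
Put $\zeta=\|Z(t)^\top u\|^2$. Since $P_Av=v$, Lemma A.3 gives
$$g_x(s)\to g(s):=\frac{\zeta}{\|\rho v+P_AW(s)^\top u\|^2}, \tag{A.8}$$
uniformly on compact sets on which the denominator does not vanish.

*Step 3: convergence of the integrals.* Fix $s\ne0$. The coordinates of $W(s)^\top u$ are independent. Those from the groups in $\mathcal I$ have variance at least $c|s|^{2\gamma}$, by the two-point bound in the proof of Lemma A.1. There are more than $p-1=\dim\ker P_A$ of them. Thus $P_AW(s)^\top u$ is Gaussian with nonzero covariance and has no atoms, so (A.8) holds almost surely at $s$.

Let $b>0$. For large $x$, we have $|s'|\ge|s|/2$ for all $|s|>b$. Then (A.1) and Lemma A.1(b) give
$$\|g_x(s)\|_{4/3}\le C\varepsilon^2(\delta|s'|)^{-2\gamma}\le C|s|^{-2\gamma}.$$
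By Fatou's lemma, $g(s)$ satisfies the same bound. Uniform integrability gives $\mathrm E|g_x(s)-g(s)|\to0$. Since $2\gamma>1$, dominated convergence yields $\mathrm E\int_{|s|>b}|g_x-g|\,ds\to0$.

On the event that the denominator in (A.8) has no zero in $[-b,b]$, we also have $\int_{-b}^b|g_x-g|\,ds\to0$. Since $W$ is continuous and $W(0)=0$, the probability of this event tends to one as $b\downarrow0$. Therefore
$$S_x\to S:=\int_{\mathbb R}g(s)\,ds<\infty\quad\text{in probability}.$$

*Step 4: the constant.* Replacing $\delta$ by $a\delta$ in C4 shows that $(X(t),W_t(a\,\cdot))$ and $(X(t),a^\gamma W_t)$ have the same law for every $a>0$. Taking $a=\rho^{1/\gamma}$ gives
$$(g(0),S)\overset d=(\zeta\rho^{-2},\ \zeta\rho^{-\theta}J),$$
where $J$ has its conditional law given $X(t)=A$ and is independent of $\zeta$. In particular, $\Pr(S=1)=0$ for all but countably many $\rho$. For all such $\rho$, the bound $g_x(0)\le K^2Z_*^2$ gives
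$$\mathrm E^\circ[g_x(0)\Phi(S_x)]\to\rho^{-1/\gamma}\,\mathrm E\big[J^{-1}1\{\rho^\theta<\zeta J\}\big].$$
Dominated convergence in (A.7) now shows that
$$\Pi_2\to C_*^{(K)}:=\int_0^1\!\!\int f_t(A)\,\mathrm E\Big[J^{-1}\int_{1/K}^K\rho^{\theta\kappa-1}1\{\rho^\theta<\zeta J\}\,d\rho\Big]d\mu\,dt<\infty .$$
As $K\to\infty$, the inner integral increases to $(\zeta J)^\kappa/(\theta\kappa)$. Thus $C_*^{(K)}$ increases to the expression (3), which is positive. By (A.5) and (A.6),
$$C_*^{(K)}\le\liminf\Pi\le\limsup\Pi\le\frac{C_*^{(K)}+CK^{2-m}+C\omega^{-r}K^{-\theta(r-\kappa)}}{1-\omega}.$$
The right inequality for one $K$ shows that $\limsup\Pi<\infty$. The left inequality for all $K$ then shows that $C_*<\infty$. Letting $K\to\infty$ and then $\omega\downarrow0$ proves Theorem 1 and Theorem 4(a).

*Step 5: coarse grids.* Suppose that $x/M^{2\gamma-1}\to\infty$, and put $\ell=(Mx)^{-1/2}$, so that $\ell M^\gamma\to0$. Let $E_j$ be the event that $R(j/M)\le\ell$ and $\|Z(j/M)^\top u(j/M)\|>1$. By (A.1), each $E_j$ implies $T_{n,M}>x$. By Lemma A.1, $\Pr(E_j)\ge c\ell^m$ and
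$$\sum_{i<j}\Pr(E_i\cap E_j)\le CM\ell^m(\ell M^\gamma)^{m_0}\sum_{d\ge1}d^{-m_0\gamma}=o(M\ell^m).$$
Bonferroni's inequality gives
$$x^\kappa\Pr(T_{n,M}>x)\ge cx^\kappa M\ell^m=c\,(x/M^{2\gamma-1})^{\kappa-m/2}.$$
This tends to infinity because $\kappa-m/2=(m-2)/(4\gamma-2)>0$. ∎

### Proof of Theorem 2

*Upper bound.* Put $V(t)=R(t)^{-2}$ and $Q=\int_0^1V(t)\,dt$. We first show that, for integers $r\ge2$,
$$\mathrm EQ^r=r!\int_{0<t_1<\dots<t_r<1}\mathrm E\prod_{i=1}^rV(t_i)\,dt_1\cdots dt_r\le(Cr^{2\gamma})^r. \tag{A.9}$$
Write $\Delta_i=t_i-t_{i-1}$ for $i\ge2$, and set $\Delta_1=1$.

If $\gamma<1/2$, successive conditioning and Lemma A.1 give $\mathrm E\prod_iV(t_i)\le C^r\prod_{i\ge2}\Delta_i^{-2\gamma}$. By Dirichlet's integral,
$$\mathrm EQ^r\le\frac{r!\,C^r\,\Gamma(1-2\gamma)^{r-1}}{\Gamma((r-1)(1-2\gamma)+2)},$$
and (A.9) follows from Stirling's formula.

If $\gamma=1/2$, the product of the $\Delta_i^{-1}$ is not integrable, so we use the higher moment in Lemma A.1(b). For $j=0,1,2,3$, let $N_j=\{1\le i\le r:i\not\equiv j\pmod4\}$. Each index belongs to exactly three of these sets. Hölder's inequality therefore gives
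$$\mathrm E\prod_{i=1}^rV(t_i)\le\prod_{j=0}^3\Big[\mathrm E\prod_{i\in N_j}V(t_i)^{4/3}\Big]^{1/4}.$$
Condition successively within each $N_j$. The index $1$ contributes a constant. An index $i\ge2$ contributes at most $C\Delta_i^{-4/3}$ if $i-1\in N_j$, and at most $C(\Delta_{i-1}+\Delta_i)^{-4/3}$ otherwise. When $i=2$ is the first element of $N_j$, the latter bound holds because $\mathrm EV(t_2)^{4/3}\le C$ and $\Delta_1+\Delta_2\le2$. Exactly one of the three sets containing $i$ omits $i-1$. Hence
$$\mathrm E\prod_{i=1}^rV(t_i)\le C^r\prod_{i=2}^r\Delta_i^{-2/3}(\Delta_{i-1}+\Delta_i)^{-1/3}.$$
Multiply the right side by $\Delta_r^{-1/6}\ge1$. Then integrate $\Delta_r,\dots,\Delta_2$ in turn over $(0,\infty)$, using the beta integral
$$\int_0^\infty y^{-5/6}(a+y)^{-1/3}\,dy=\mathrm B(\tfrac16,\tfrac16)\,a^{-1/6}.$$
Each integration supplies the factor needed for the next. We obtain $\mathrm EQ^r\le r!\,C^r$, which proves (A.9).

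By (A.1) and independence, $\|T_n\|_r\le\|Z_*^2\|_r\|Q\|_r\le Cr^{1+2\gamma}$. This extends to all real $r\ge1$ by monotonicity of the norms. Markov's inequality with $r=(x/(eC))^{1/(1+2\gamma)}$ gives $\Pr(T_n>x)\le\exp(-cx^{1/(1+2\gamma)})$ for large $x$.

*Lower bound.* We keep $X$ in a small ball, a device also used by Song (2018). We need the following result of Talagrand (1993); see Ledoux (1996, Chapter 7). Let $Y$ be a separable centered Gaussian process, and let $a>0$. Suppose that, for every $\varepsilon\le1$, its index set is covered by at most $C\varepsilon^{-a}$ balls of radius $\varepsilon$ in the $L^2$-metric of $Y$. Then
$$\Pr\Big\{\sup_{s,t}|Y_s-Y_t|\le\varepsilon\Big\}\ge\exp(-C'\varepsilon^{-a}),\qquad\varepsilon\le1 .$$
Apply this to the family consisting of all entries of $X(t)$, $t\in[0,1]$, and the zero variable. By C2 we may take $a=1/\gamma$, so
$$\Pr\Big\{\sup_t\|X(t)\|_F\le\varepsilon\Big\}\ge\exp(-C\varepsilon^{-1/\gamma}).$$
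On this event, $T_n\ge\varepsilon^{-2}\int_0^1\|Z(t)\|_F^2\,dt$. The last integral dominates a positive multiple of a $\chi_1^2$ variable, so it exceeds $y\ge1$ with probability at least $e^{-Cy}$. Take $y=x^{1/(1+2\gamma)}$ and $\varepsilon=y^{-\gamma}$. Independence gives $\Pr(T_n>x)\ge\exp(-Cx^{1/(1+2\gamma)})$. ∎

### Proof of Theorem 3

The operator $\widehat\Sigma$ is positive semidefinite, has rank at most $\nu$, and has trace $a_1=\sum_ih_{ii}\operatorname{tr}(\widehat\Gamma_i^*)=p$. Hence
$$a_2\ge p^2/\nu,\qquad a_2^2\le pa_3,\qquad a_3\le pa_2,\qquad a_3^2\le a_2^3 .$$
These inequalities give $0\le\hat\beta_0\le p$, $p/\nu\le\hat\beta_1\le p$ and $1\le\hat d\le\nu$. Since $\operatorname{tr}(\widehat\Gamma_i^{*2})\le[\operatorname{tr}(\widehat\Gamma_i^*)]^2$ and $n_i\ge4$, we also have $1\le c_n\le1+5p^2/4$. The critical value in (4) therefore lies between the nonrandom quantities
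$$(p/\nu)\,\chi_1^2(\alpha)\qquad\text{and}\qquad p(1+5p^2/4)\,[1+\chi_\nu^2(\alpha)].$$
Both are of order $\log(1/\alpha)$ as $\alpha\downarrow0$. Theorems 1 and 2 complete the proof. ∎

### Proof of Corollary 2

The statistic is invariant under a common nonsingular linear transformation of the curves, so we may take $\Sigma_0=I_p$. Since $\widetilde GD\widetilde G^\top=I_q$, the entries of $Z(t)$ are independent standard normal variables, and $\sum_i(n_i-1)w_i=q$. Thus $w_i=q/\nu$. Standardizing the entries of $X$ produces the factor $(\nu/q)^\kappa$, and
$$\mathrm E\|Z(t)^\top u\|^{2\kappa}=2^\kappa\,\Gamma(q/2+\kappa)/\Gamma(q/2).$$
After standardization, $W_t$ is independent of $X(t)$, and its entries are independent fractional Brownian motions run at speed $\lambda$. Hence $J\overset d=\lambda^{-1}\int_{\mathbb R}\|e_1+B_\gamma(s)\|^{-2}ds$.

It remains to find $a_*=\int f\,d\mu$, where $f$ is the density of a standard Gaussian $p\times\nu$ matrix $Y$. In the coordinates (2), $[(YY^\top)^{-1}]_{11}$ is at most $\rho^{-2}$. It equals $u_{(1)}^2\rho^{-2}$ plus a term depending only on $A$, where $u_{(1)}$ is the first coordinate of $u$. Rescaling $\rho$ and using dominated convergence gives
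$$\Pr\{[(YY^\top)^{-1}]_{11}>y\}\sim\frac{a_*}{m}\,\mathrm E|u_{(1)}|^m\,y^{-m/2},\qquad \mathrm E|u_{(1)}|^m=\frac{\Gamma(\frac{m+1}2)\Gamma(\frac p2)}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)},$$
with $u$ uniform on the unit sphere. On the other hand, $[(YY^\top)^{-1}]_{11}\overset d=1/\chi_m^2$, whose tail is asymptotic to $y^{-m/2}/[m2^{m/2-1}\Gamma(m/2)]$. The duplication formula now yields
$$a_*=\frac{2^{m/2}\,\Gamma(\frac{\nu+1}2)}{\Gamma(m)\,\Gamma(\frac p2)},$$
and substitution in (3) gives the stated constant.

For $\gamma=1$, we have $\kappa-1=m-2$ and $B_1(s)=sN$, with $N$ standard normal in $\mathbb R^m$. Then
$$\int_{\mathbb R}\|e_1+sN\|^{-2}ds=\pi(N_2^2+\dots+N_m^2)^{-1/2}.$$
The last assertion follows from $\mathrm E[(\chi^2_{m-1})^{-(m-2)/2}]=2^{1-m/2}\sqrt\pi/\Gamma(\frac{m-1}2)$. ∎

## References

Berman, S.M. (1992). *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.

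Cao, J., Worsley, K.J. (1999). The detection of local shape changes via the geometry of Hotelling's $T^2$ fields. *Ann. Statist.* 27, 925–942.

Donati-Martin, C., Doumerc, Y., Matsumoto, H., Yor, M. (2004). Some properties of the Wishart processes and a matrix extension of the Hartman–Watson laws. *Publ. Res. Inst. Math. Sci.* 40, 1385–1412.

Edelman, A., Rao, N.R. (2005). Random matrix theory. *Acta Numerica* 14, 233–297.

Hakiki, Y., Lee, C.Y., Xiao, Y. (2026). Polarity of points for Gaussian random fields in critical dimension. arXiv:2604.08129.

Ledoux, M. (1996). Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648, 165–294. Springer.

Qiu, Z., Chen, J., Zhang, J.-T. (2021). Two-sample tests for multivariate functional data with applications. *Comput. Statist. Data Anal.* 157, 107160.

Siegmund, D., Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6, 191–213.

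Smaga, Ł., Zhang, J.-T. (2019). Linear hypothesis testing with functional data. *Technometrics* 61, 99–110.

Song, X. (2018). Large deviations for functionals of some self-similar Gaussian processes. arXiv:1802.04224.

Talagrand, M. (1993). New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.* 3, 502–526.

Tao, T., Vu, V. (2010). Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38, 2023–2065.

Taylor, J.E., Worsley, K.J. (2008). Random fields of multivariate test statistics, with applications to shape analysis. *Ann. Statist.* 36, 1–27.

Yor, M. (1980). Loi de l'indice du lacet brownien, et distribution de Hartman–Watson. *Z. Wahrsch. Verw. Gebiete* 53, 71–95.

Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. *J. Amer. Statist. Assoc.* 100, 273–285.

Zhang, J.-T., Liang, X. (2014). One-way ANOVA for functional data via globalizing the pointwise $F$-test. *Scand. J. Statist.* 41, 51–71.

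Zholud, D. (2014). Tail approximations for the Student $t$-, $F$-, and Welch statistics for non-normal and not necessarily i.i.d. random variables. *Bernoulli* 20, 2102–2130.

Zhu, T. (2023). The general linear hypothesis testing problem for multivariate functional data with applications. arXiv:2312.02518.
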